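# The best tuning parameter for $\ell_\infty$-estimation in $\ell_1$-regularized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration schemes for $\ell_1$-regularized logistic regression are measured against an oracle tuning parameter, the smallest one that dominates the noise. We ask how far this oracle is from the best point on the path. For Gaussian designs with $p$ polynomially larger than $n$, every tuning parameter above the noise level can have $\ell_\infty$-error of order $\sqrt{s\log p/n}$. Yet the path always passes within $O(\sqrt{\log p/n})$ of the regression vector, without any sparsity or irrepresentability condition. We also determine how much of this gain is available from data. The optimal rate for a data-driven tuning parameter is $\sqrt{\log p/n}+n^{-1/6}\min\{s\log p/n,1\}^{2/3}$, and this is the minimax rate over all estimators.

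## 1. Introduction

In a classification study with thousands of predictors, the fitted coefficients are usually read one at a time, so the relevant loss is the largest coordinatewise error. For $\ell_1$-regularized logistic regression, Li and Lederer [19] bound this error by a multiple of $a\lambda$ when the tuning parameter $\lambda$ dominates the noise. Here $a$ is a ratio of two operator norms of the inverse Hessian. It can be as large as $\sqrt s$ when there are $s$ relevant predictors. They take the smallest $\lambda$ that dominates the noise as the oracle tuning parameter. Building on [12], they match the oracle's bound up to a factor of three.

This oracle minimizes an upper bound over the range where the bound has been proved. We ask whether it also minimizes the error and, if not, whether the better tuning parameters can be found from data.

The answer involves three different rates. Write $\tau=\sqrt{\log p/n}$. For independent standard Gaussian predictors, $p\ge n^3$, and $1\ll s\ll\tau^{-2}$, the worst-case errors over $s$-sparse vectors of bounded length are as follows.

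| Tuning parameter | $\ell_\infty$-error |
|---|---|
| best above the noise level (Theorem 1) | $\asymp\sqrt s\,\tau$ |
| best data-driven (Theorem 3) | $\asymp\tau+n^{-1/6}(s\tau^2)^{2/3}$ |
| best on the path (Theorem 2) | $\lesssim\tau$ |

The last bound holds even for dense regression vectors.

The known $\ell_\infty$- and support recovery guarantees for this estimator [8, 19, 20, 22] work above the noise level, under sparsity and incoherence or irrepresentability conditions. The expansions in [5] and the analysis of the end of the path in [24] also assume sparsity, and they concern other losses. In linear regression with a known Gaussian design, coordinatewise accuracy of order $\tau$ persists up to nearly linear sparsity [6, 16]. Theorem 3 shows that this fails in the logistic model. The known sparsity-dependent lower bounds for a single coefficient [9, 10] rely on an unknown design covariance, whereas ours holds for a known one.

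Our explanation draws on two earlier observations. Under Gaussian designs, regression estimators tend to recover the regression vector up to a scalar [4, 7, 18]. In logistic regression, overfitting inflates this scalar and regularization reduces it [23, 25]. These works treat fixed dimension or $p$ proportional to $n$. We need a version that is uniform over all coordinates and along the path when $p\gg n$, and we obtain it by a two-dimensional rotation argument that uses no restricted eigenvalues.

Section 2 contains the results and Section 3 a short discussion. The proofs are in the Appendix.

*Notation.* For a vector, $\|\cdot\|_0$ counts the non-zero entries and $\|v\|_\Sigma^2=v^\top\Sigma v$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute row sum. The design $X$ has rows $x_i$, columns $x^j$, and column submatrices $X_A$. With $Z$ standard normal, we set
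$$\psi(t)=\frac{e^t}{1+e^t},\qquad \ell(y,t)=\log(1+e^t)-yt,\qquad \omega(q)=E\,\psi'(\sqrt q\,Z).$$

## 2. Methodology

### 2.1. Model and assumptions

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\sim N(0,\Sigma)$, $\Sigma_{jj}=1$, and
$$\Pr(y_i=1\mid x_i)=1-\Pr(y_i=0\mid x_i)=\psi(x_i^\top\beta^*).$$
The response vector is $Y$, the noise is $\varepsilon=Y-\psi(X\beta^*)$, and $S$ is the support of $\beta^*$. The estimators are
$$\hat\beta_\lambda=\arg\min_{\beta\in\mathbb R^p}\{L(\beta)+\lambda\|\beta\|_1\},\qquad L(\beta)=\frac1n\sum_{i=1}^n\ell(y_i,x_i^\top\beta),\qquad\lambda>0. \tag{1}$$

Almost surely, the columns of $X$ are in general position. Every $\ell_1$-penalized problem with a differentiable, strictly convex, non-negative loss in $X\beta$ then has a unique solution, with at most $n$ non-zero entries [26]. Uniqueness makes $\lambda\mapsto\hat\beta_\lambda$ continuous.

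Fix $B\ge2$. The letters $c,C$ denote positive constants that depend only on $B$.

**Assumption 1** (Design and signal). $\|\Sigma\|_\infty\le B$, $\|\Sigma^{-1}\|_\infty\le B$, and $\|\beta^*\|_2\le B$.

This covers, for example, $\Sigma_{jk}=\rho^{|j-k|}$ with any fixed $|\rho|<1$.

**Assumption 2** (Dimension). $n\ge2$, $p\ge n^{1+1/B}$, and $\tau\le c_0$, where $c_0=c_0(B)$ is sufficiently small.

Both assumptions are in force throughout.

### 2.2. $\ell_\infty$-estimation along the path

The event on which the theory of [19] operates implies $\lambda\ge4\|X^\top\varepsilon\|_\infty/n$. Our first result covers all such tuning parameters. It also covers all those that select a model of moderate size.

**Theorem 1** (Suboptimality of the oracle). *There is a constant $K=K(B)$ with the following property. Suppose that $\|\beta^*\|_0\le s$, $\|\beta^*\|_\infty\ge1/B$, and $\|\beta^*\|_1\ge K(1+s\tau)$. With probability at least $1-1/p$, every $\lambda$ for which*
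$$\lambda\ge\frac{2\|X^\top\varepsilon\|_\infty}{n}\qquad\text{or}\qquad\|\hat\beta_\lambda\|_0\le\frac{\|\beta^*\|_1}{K\tau}$$
*satisfies $\|\hat\beta_\lambda-\beta^*\|_\infty\ge c\,\tau\|\beta^*\|_1$.*

Consider $\beta^*=(1,s^{-1/2},\dots,s^{-1/2},0,\dots,0)$ with $s$ non-zero entries and $2K\le\sqrt s\le1/(2K\tau)$. The lower bound is $c\sqrt s\,\tau$, the order of the usual upper bound on the entire $\ell_2$-error [21]. To do better, the estimator must select at least of order $\sqrt{ns/\log p}$ predictors, most of them irrelevant.

For $\Sigma=I$, the population Hessian is $\omega(q)I+2\omega'(q)\beta^*\beta^{*\top}$ with $q=\|\beta^*\|_2^2$. The population version of the ratio $a$ is therefore of order $1+\|\beta^*\|_1\|\beta^*\|_\infty$. So the factor $a$ in the bound of [19] cannot be removed above the noise level. Further down the path it disappears.

**Theorem 2** (The best tuning parameter). *There is a constant $M=M(B)$ such that, with probability at least $1-1/p$, the following hold.*

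*(a) Proportionality: for every $\lambda\in[p^{-M},1]$ with $C\max\{\lambda,\tau\}\le\|\beta^*\|_\infty$, there is a $\kappa_\lambda\ge0$ such that*
$$\|\hat\beta_\lambda-\kappa_\lambda\beta^*\|_\infty\le C\kappa_\lambda\max\{\lambda,\tau\}.$$

*(b) $\ell_\infty$-bound:*
$$\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_\infty\le C\sqrt{\frac{\log p}{n}}.$$

Part (a) says that the path follows the ray through $\beta^*$. Above the noise level, shrinking many small coefficients lowers the variance of the linear predictor. This raises the curvature of the likelihood and scales down all coefficients, including the large ones. At the other end of the path, the irrelevant predictors allow the estimator to separate the data, and $\kappa_\lambda$ exceeds one. In between, the two effects cancel.

### 2.3. Data-driven calibration

By Theorem 2, calibration amounts to finding the right scale. The marginal covariances of the response and the predictors determine $\omega(q^*)\beta^*$, where $q^*=\|\beta^*\|_\Sigma^2$, so the task is to estimate $q^*$. Coefficients too small to be detected contribute up to order $s\tau^2$ to $q^*$. However, they also change the shape of the link function seen by the detectable coefficients, and a cubic moment measures this change.

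**Definition 1** (Moment-based calibration). Suppose that $\Sigma$ is known, and fix $\delta\in(0,1)$. Split the sample into a part $I_1$ of size $\lfloor n/2\rfloor$ and the remainder $I_2$.

1. Compute
$$\hat v=\arg\min_v\Big\{\tfrac12\|v\|_\Sigma^2-\frac1{|I_1|}\sum_{i\in I_1}(y_i-\tfrac12)x_i^\top v+4\tau\|v\|_1\Big\}.$$
2. Put $\xi_i=x_i^\top\hat v/\|\hat v\|_\Sigma$. Let $T_1$ and $T_3$ be the averages over $I_2$ of $(y_i-\frac12)\xi_i$ and $(y_i-\frac12)(\xi_i^3-3\xi_i)$. Let $\hat q$ be the smallest $q\ge0$ for which some $\alpha$ with $\alpha^2\le q$ passes both tests
$$|T_1-\omega(q)\alpha|\le\frac2{\sqrt{n\delta}},\qquad|T_3-2\omega'(q)\alpha^3|\le\frac2{\sqrt{n\delta}}. \tag{2}$$
If $\hat v=0$ or no $q$ passes, set $\hat q=0$.
3. Put $\check\beta=\hat v/\omega(\hat q)$. Select a $\hat\lambda$ that minimizes $\|\hat\beta_\lambda-\check\beta\|_\infty$ up to an additive $\tau$.

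The scheme uses neither $s$ nor $B$. For $1\le s\le p$, define
$$\varphi_s=\sqrt{\frac{\log p}n}+n^{-1/6}\min\Big\{\frac{s\log p}n,\,1\Big\}^{2/3}.$$

**Theorem 3** (Optimal calibration).

*(a) If $\|\beta^*\|_0\le s$, then with probability at least $1-\delta-2/p$,*
$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le C\varphi_s/\sqrt\delta.$$

*(b) If $\Sigma=I$ and $p\ge\min\{s,n\}^{2+1/B}$, then every estimator $\tilde\beta$ satisfies*
$$\sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|_2\le B}\Pr\big(\|\tilde\beta-\beta^*\|_\infty\ge c\,\varphi_s\big)\ge\tfrac13.$$

In the setting of (b), a data-driven tuning parameter can therefore attain the rate of Theorem 2 if and only if $s\lesssim\sqrt n/(\log p)^{1/4}$. Without sparsity, the path passes within $C\tau$ of $\beta^*$, while no estimator has worst-case error below $cn^{-1/6}$. The two statements are compatible because the best tuning parameter depends on $\beta^*$.

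## 3. Discussion

Dominating the noise is the wrong benchmark for $\ell_\infty$-estimation in logistic regression, since it can cost a factor $\sqrt s$. The tuning parameters that avoid this cost can be forced to admit many false positives. Accurate coefficients and an accurate support may thus occur at different points of the path.

The results concern rates. The constants are not optimized, $\lambda$ ranges over a continuum, and we report no numerical study. Definition 1 serves to show which rate calibration can reach, and its pilot $\check\beta$ attains that rate too. The proofs use Gaussianity in an essential way, and Theorem 3(a) needs $\Sigma$ to be known. Finally, the testing-based tuning parameter of [19] may fall below the noise level, so Theorem 1 concerns its benchmark and does not determine its actual error.

## References

1. S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1 (1994).
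2. D. Andrews, C. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B* 36 (1974).
3. D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX* (1985).
4. P. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
5. P. Bellec, A. Kuchibhotla. First order expansion of convex regularized estimators. arXiv:1910.05480.
6. P. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28 (2022).
7. D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* (1982).
8. F. Bunea. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* 2 (2008).
9. T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45 (2017).
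10. T. Cai, Z. Guo, R. Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118 (2023).
11. X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint (2024).
12. M. Chichignoud, J. Lederer, M. Wainwright. A practical scheme and fast algorithm to tune the lasso with optimality guarantees. *J. Mach. Learn. Res.* 17 (2016).
13. M. Gail, S. Wieand, S. Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71 (1984).
14. E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.* 64 (1989).
15. Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4 (2010).
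16. A. Javanmard, A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46 (2018).
17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer (1991).
18. K.-C. Li, N. Duan. Regression analysis under link violation. *Ann. Statist.* 17 (1989).
19. W. Li, J. Lederer. Tuning parameter calibration for $\ell_1$-regularized logistic regression. *J. Statist. Plann. Inference* (2019). arXiv:1610.00207.
20. Y.-H. Li, J. Scarlett, P. Ravikumar, V. Cevher. Sparsistency of $\ell_1$-regularized M-estimators. arXiv:1410.7605.
21. S. Negahban, P. Ravikumar, M. Wainwright, B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27 (2012).
22. P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38 (2010).
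23. F. Salehi, E. Abbasi, B. Hassibi. The impact of regularization on high-dimensional logistic regression. arXiv:1906.03761.
24. S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
25. P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116 (2019).
26. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7 (2013).

## Appendix A. Proofs

Write $\Theta=\Sigma^{-1}$ and $\omega_*=\omega(q^*)$. The eigenvalues of $\Sigma$ lie in $[1/B,B]$, and $q^*\le B^3$. After permuting the predictors and changing signs, we may assume
$$m:=\beta_1^*=\|\beta^*\|_\infty.$$
Assumption 2 makes $n$ and $p$ large, gives $1/\tau\le\sqrt n$, and makes $e^{-cn}$ smaller than any fixed power of $1/p$. Three large constants $C_0$, $K$, $M$ are chosen below. The generic constants $c,C$ do not depend on any of them until it has been fixed, and $c_0$ is chosen last.

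We usually omit the subscript $\lambda$ and put
$$\Delta=\hat\beta-\beta^*,\qquad \hat r=Y-\psi(X\hat\beta),\qquad \hat\omega=\omega(\|\hat\beta\|_\Sigma^2).$$
The KKT conditions and a comparison with $\beta=0$ give
$$\|X^\top\hat r\|_\infty\le n\lambda,\qquad\hat r^\top X\hat\beta=n\lambda\|\hat\beta\|_1,\qquad\lambda\|\hat\beta\|_1\le\log2. \tag{3}$$
Gaussian integration by parts gives
$$E[x_i\psi(x_i^\top\beta)]=\omega(\|\beta\|_\Sigma^2)\,\Sigma\beta. \tag{4}$$

Lemmas 1–3 collect basic facts. Lemma 4 quantifies shrinkage and is the core of Theorem 1. Lemmas 5 and 6 lead to Lemmas 7 and 8, which give Theorem 2. Theorem 3 rests on Lemma 1 and Theorem 2.

### A.1. Auxiliary lemmas

**Lemma 1** (The function $\omega$). *The function $\omega$ is positive and smooth on $[0,\infty)$, with $\omega(0)=1/4$. On $[0,B^3]$, the derivatives of $-\omega$, of $q\omega(q)^2$, and of $\omega'/\omega^3$ lie in $[c,C]$.*

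*Proof.* The heat equation gives $\omega^{(k)}(q)=2^{-k}E\psi^{(2k+1)}(\sqrt qZ)$. The logistic distribution is a scale mixture of centered normal distributions [2]. Its mixing variance $V$ is positive and not constant. With $\mu_k=(2\pi)^{-1/2}E(V+q)^{-k/2}$, we have $\omega=\mu_1$, $\omega'=-\mu_3/2$, and $\omega''=3\mu_5/4$, also at $q=0$ by monotone convergence. Hence $\omega'<0$, and
$$(q\omega^2)'=\mu_1(\mu_1-q\mu_3)>0,\qquad\Big(\frac{\omega'}{\omega^3}\Big)'=\frac{3(\mu_1\mu_5-\mu_3^2)}{4\mu_1^4}>0.$$
The last inequality is the strict Cauchy–Schwarz inequality. Compactness completes the proof. ∎

**Lemma 2** (The design). *On an event $\mathcal E$ of probability at least $1-p^{-3}$:*

*(i) $\max_j\|x^j\|_2\le2\sqrt n$, $\|X\beta^*\|_2\le C\sqrt n$, and $\|X^\top\varepsilon\|_\infty\le3n\tau$;*

*(ii) $\|X_A\|_2^2\le Cn\log p$ whenever $|A|\le n$;*

*(iii) $\|X_{Q^c}^\top r\|_\infty\ge c\sqrt{\log p}\,\|r\|_2$ for all $r\in\mathbb R^n$ and all $|Q|\le2$.*

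*Proof.* Part (i) follows from $\chi^2$-tail bounds and from Hoeffding's inequality given $X$. For (ii), $\|X_A\|_2\le\sqrt B(2\sqrt n+t)$ with probability at least $1-e^{-t^2/2}$. Take $t=2\sqrt{n\log p}$ and a union bound over the sets of size $n$.

Part (iii) is a form of Gluskin's theorem [14]. Divide the columns into three blocks of size at least $p/4$, so that each $Q$ misses a block. Let $\epsilon=1/(2B+2)$, so that $n\le p^{1-2\epsilon}$, and let $t=\sqrt{\epsilon\log p/B}$.

For a fixed unit vector $r$, we have $X^\top r\sim N(0,\Sigma)$, and each coordinate has conditional variance at least $1/B$ given any of the others. The probability that all coordinates in one block lie in $[-t,t]$ is therefore at most
$$\Pr(|Z|\le t\sqrt B)^{p/4}\le\exp(-p^{1-\epsilon}/4).$$
This allows a union bound over the blocks and over an $n^{-1/2}$-net of the sphere, which has at most $(3\sqrt n)^n$ points. By (i), passing from the net to the sphere costs at most $2\le t/2$. ∎

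Consider the following functions of $t$, which also depend on an observation $(x,y)$ with noise $\varepsilon$:
$$\begin{aligned}&\phi_0=\ell(y,t),&&\phi_1=t\,(y-\psi(t)),&&\phi_2=(\Theta x)_1(y-\psi(t)),\\&\phi_3=\varepsilon\,(y-\psi(t)),&&\phi_4=\psi'(t),&&\phi_5=(\psi(t)-\psi(x^\top\beta^*))^2.\end{aligned}$$
Let $D_l(\beta)$ be the sample average of $\phi_l(x^\top\beta)$ minus its expectation. With $q=\|\beta\|_\Sigma^2$, identity (4) and $E[\varepsilon\mid x]=0$ give
$$\begin{gathered}E\phi_1=\omega_*\beta^\top\Sigma\beta^*-q\,\omega(q),\qquad E\phi_2=\omega_*m-\omega(q)\beta_1,\\ E\phi_3=\omega_*,\qquad E\phi_4=\omega(q),\qquad E\phi_5\le\|\beta-\beta^*\|_\Sigma^2.\end{gathered} \tag{5}$$

**Lemma 3** (Uniform deviations). *On an event $\mathcal D$ of probability at least $1-p^{-2}$, for all $l$, both $\beta^\circ\in\{0,\beta^*\}$, and all $\beta$ with $\|\beta-\beta^\circ\|_1\le p$,*
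$$|D_l(\beta^\circ)|\le C\tau,\qquad|D_l(\beta)-D_l(\beta^\circ)|\le C\tau(\|\beta-\beta^\circ\|_1+\tau).$$

*Proof.* The first bound is Bernstein's inequality. For the $i$th observation, each $\phi_l$ is Lipschitz in $t$ with constant $\Lambda_i=2+|(\Theta x_i)_1|$. Let $\nu=\log p$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [17, Theorem 4.12] yield
$$\Big\|\sup_{\|\beta-\beta^\circ\|_1\le R}|D_l(\beta)-D_l(\beta^\circ)|\Big\|_{L^\nu}\le4R\,\Big\|\max_j\Big|\frac1n\sum_i\sigma_i\Lambda_iX_{ij}\Big|\Big\|_{L^\nu}\le CR\tau.$$
The last step uses $p^{1/\nu}=e$ and the fact that the summands are sub-exponential. Apply Markov's inequality and a union bound over dyadic $R\in[\tau,2p]$. ∎

**Lemma 4** (Shrinkage). *Let $d=\min\{\|\hat\beta\|_1,1+\|\Delta\|_1\}$, and let $C_0$ be large enough. On $\mathcal D$, every $\lambda$ with*
$$\tau\le d\le p\qquad\text{and}\qquad\lambda\|\hat\beta\|_1\ge C_0\tau d \tag{6}$$
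*satisfies*
$$\|\hat\beta\|_\Sigma^2<q^*,\qquad\|\Delta\|_\infty\ge c\lambda,\qquad\hat\omega-\omega_*\ge c\big(\|\Delta\|_\Sigma^2+\lambda\|\hat\beta\|_1\big).$$
*Condition (6) holds whenever $\lambda\ge C_0\tau$ and $\|\hat\beta\|_1\ge\tau$.*

*Proof.* The last claim follows from (3). Since $D_1(0)=0$, Lemma 3 gives $|D_1(\hat\beta)|\le C\tau d\le\lambda\|\hat\beta\|_1/2$. By (3) and (5),
$$\omega_*\hat\beta^\top\Sigma\beta^*-\hat\omega\|\hat\beta\|_\Sigma^2\ge\lambda\|\hat\beta\|_1/2>0.$$
The Cauchy–Schwarz inequality gives $\hat\omega\|\hat\beta\|_\Sigma<\omega_*\sqrt{q^*}$. Lemma 1 then gives $\|\hat\beta\|_\Sigma^2<q^*$ and $\hat\omega>\omega_*$.

Since $\omega_*\le1/4$, the display now implies $-\hat\beta^\top\Sigma\Delta\ge2\lambda\|\hat\beta\|_1$. Hölder's inequality yields $\|\Delta\|_\infty\ge2\lambda/B$. Moreover,
$$q^*-\|\hat\beta\|_\Sigma^2=\|\Delta\|_\Sigma^2-2\hat\beta^\top\Sigma\Delta\ge\|\Delta\|_\Sigma^2+4\lambda\|\hat\beta\|_1,$$
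and Lemma 1 gives the remaining claim. ∎

For $|Q|\le2$ and $b\in\mathbb R^Q$, let $r(\lambda,Q,b)=Y-\psi(X\beta)$, where $\beta$ solves (1) under the constraint $\beta_Q=b$. This is a penalized fit on $X_{Q^c}$ with offset $X_Qb$. Note that $r(\lambda,Q,\hat\beta_Q)=\hat r$.

**Lemma 5** (Residuals). *Let $\theta=\min\{1,\lambda/\tau\}$ and $r=r(\lambda,Q,b)$.*

*(i) On $\mathcal E$, $\|r\|_2\le C\sqrt n\,\theta\le Cn\lambda/\sqrt{\log p}$.*

*(ii) On $\mathcal E$, if $Q=\emptyset$ or $b=0$, then $\|r\|_1\ge\varepsilon^\top r\ge cn\theta$.*

*(iii) The vector $r$ is a $\frac14$-Lipschitz function of the offset. On $\mathcal E$, if $\lambda,\lambda'\ge p^{-M}$ and $\|b\|_2,\|b'\|_2\le p^M$, then*
$$\|r-r(\lambda',Q,b')\|_2^2\le n\|b-b'\|_2+np^{2M}|\lambda-\lambda'|.$$

*Proof.* (i) Combine $|r_i|<1$ and $\|X_{Q^c}^\top r\|_\infty\le n\lambda$ with Lemma 2(iii).

(ii) Let $H$ be the binary entropy function. Whenever $y-u\in[0,1]$, we have $\ell(y,t)\ge H(|u|)-ut$, with equality at $u=y-\psi(t)$. By the equality case and the KKT conditions, the optimal value of the constrained problem is $n^{-1}\sum_iH(|r_i|)$.

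The vector $u=\theta\varepsilon/3$ satisfies $\|X^\top u\|_\infty\le n\lambda$, so the optimal value is at least $n^{-1}\sum_iH(\theta|\varepsilon_i|/3)$. Since $|\varepsilon_i|\ge\psi(-|x_i^\top\beta^*|)$, Lemma 2(i) shows that at least half of the $|\varepsilon_i|$ exceed a positive constant. By Jensen's inequality,
$$H(\|r\|_1/n)\ge\tfrac12H(c\theta).$$
The bounds $x\log(1/x)\le H(x)\le x\log(e/x)$ then give $\|r\|_1\ge cn\theta$.

At most $Cn/R^2$ indices have $|x_i^\top\beta^*|>R$. By (i) and the Cauchy–Schwarz inequality, they contribute at most $Cn\theta/R$ to $\|r\|_1$, which is less than half of it for a large constant $R$. Finally, $\varepsilon_i$ and $r_i$ both have the sign of $y_i-\frac12$. Hence $\varepsilon^\top r\ge\psi(-R)\|r\|_1/2$.

(iii) Let $\beta,\beta'$ be the two solutions and $r,r'$ their residuals. Since $0<\psi'\le1/4$,
$$4\|r-r'\|_2^2\le-(r-r')^\top X(\beta-\beta').$$
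The KKT conditions give
$$(r-r')^\top X_{Q^c}(\beta-\beta')_{Q^c}\ge n(\lambda-\lambda')(\|\beta_{Q^c}\|_1-\|\beta'_{Q^c}\|_1).$$
For $\lambda=\lambda'$, these two inequalities prove the Lipschitz property, and they do so for arbitrary offsets. For the second claim, use also $\|r-r'\|_2\le\sqrt n$, $\|X_Q\|_2\le3\sqrt n$, and $\lambda\|\beta_{Q^c}\|_1\le1+3\|b\|_2$. The last bound comes from a comparison with $\beta_{Q^c}=0$. ∎

For a fixed unit vector $w\in\mathbb R^p$, let $\mathcal F_w$ be the $\sigma$-field generated by $Y$ and by all $X\beta$ with $w^\top\beta=0$. Set
$$g=X\Theta w,\qquad\zeta(w)=g-(w^\top\beta^*)\,\varepsilon.$$

**Lemma 6** (Conditioning on the response). *The following hold conditionally on $\mathcal F_w$.*

*(i) The vector $\zeta(w)$ is a $C$-Lipschitz function of $g$, and $E\|\zeta(w)\|_2^2\le Cn$. For every Lipschitz $f:\mathbb R^n\to\mathbb R^n$,*
$$E[\zeta(w)^\top f(g)]=w^\top\Theta w\;E[\operatorname{div}f(g)].$$

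*(ii) For locally Lipschitz $F$ and $\nu\ge2$,*
$$\|F(g)-EF(g)\|_{L^\nu}\le C\sqrt\nu\,\big\|\,\|\nabla F(g)\|_2\big\|_{L^\nu}.$$

*Proof.* Let $\sigma^2=w^\top\Theta w\in[1/B,B]$. Since $\operatorname{Cov}(g_i,x_i^\top\beta)=w^\top\beta$, the vector $g$ is independent of $\{X\beta:w^\top\beta=0\}$. Write $\beta^*=\beta^\perp+\sigma^{-2}(w^\top\beta^*)\Theta w$, so that $w^\top\beta^\perp=0$. By Bayes' formula, given $\mathcal F_w$ the $g_i$ are independent with densities proportional to $e^{-U_i}$, where
$$U_i(t)=\frac{t^2}{2\sigma^2}+\ell\big(y_i,\;x_i^\top\beta^\perp+\sigma^{-2}(w^\top\beta^*)\,t\big).$$
We have $\sigma^2U_i'(g_i)=\zeta_i(w)$ and $1/B\le U_i''\le C$. Part (i) follows by integration by parts. The lower bound on $U_i''$ implies a logarithmic Sobolev inequality with constant of order $B$ [3], and (ii) is the resulting moment inequality [1]. ∎

The next lemma is the main step. If two coefficients are held fixed, the fit does not use the direction orthogonal to them in their plane. Only two coefficients are involved, so this observation can be made uniform over their values at a logarithmic cost.

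**Lemma 7** (Rotation). *Let $M\ge4$ and $e_\lambda=C_1\sqrt M\max\{\lambda,\tau\}$, where $C_1=C_1(B)$ is large enough. With probability at least $1-2p^{-2}$, for all $\lambda\in[p^{-M},1]$ and all $j$,*
$$|\hat\beta_j\beta_1^*-\hat\beta_1\beta_j^*|\le e_\lambda(|\hat\beta_1|+|\hat\beta_j|), \tag{7}$$
*and $\hat\beta_1\ge0$ whenever $m\ge e_\lambda$.*

*Proof.* **Step 1: A uniform bound.** For $j\ne1$ and $(t,\vartheta,\lambda)\in[0,p^M]\times[0,2\pi]\times[p^{-M},1]$, set
$$Q=\{1,j\},\qquad b=t(\cos\vartheta,\sin\vartheta),\qquad w_Q=(-\sin\vartheta,\cos\vartheta),\qquad w_{Q^c}=0.$$
Every $\beta$ with $\beta_Q=b$ is orthogonal to $w$. Hence $r=r(\lambda,Q,b)$ is $\mathcal F_w$-measurable. By Lemma 6(i), $\zeta(w)^\top r$ is conditionally centered and $C\|r\|_2$-Lipschitz in $g$. Lemma 6(ii) with $\nu=M\log p$ gives
$$|\zeta(w)^\top r|\le C\sqrt{M\log p}\,\|r\|_2$$
with probability at least $1-p^{-40M}$.

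Take a union bound over $j$ and over a grid of mesh $p^{-10M}$ in $(t,\vartheta,\lambda)$. This involves at most $Cp^{31M+1}$ events. On $\mathcal E$, the map $\zeta$ is linear with $\|\zeta(w)\|_2\le C\sqrt n\|w\|_1$. By Lemma 5(iii), moving to the nearest grid point therefore changes $\zeta(w)^\top r$ by at most $Cnp^{-4M}$. With Lemma 5(i), we obtain
$$|\zeta(w)^\top r(\lambda,Q,b)|\le C\sqrt M\,n\lambda \tag{8}$$
simultaneously for all $j,t,\vartheta,\lambda$. The same argument gives (8) for $Q=\{1\}$, $b=0$, and $w=(1,0,\dots,0)^\top$.

**Step 2: Proportionality.** By (3), we can choose $t$ and $\vartheta$ so that $b=\hat\beta_Q$. Then $r=\hat r$, and $|g^\top\hat r|\le\|\Theta w\|_1n\lambda\le2Bn\lambda$. Inequality (8) and Lemma 5(ii) give
$$cn\theta\,|w^\top\beta^*|\le|w^\top\beta^*|\,\varepsilon^\top\hat r\le C\sqrt M\,n\lambda.$$
Since $\lambda/\theta=\max\{\lambda,\tau\}$, we have $|w^\top\beta^*|\le e_\lambda$. Multiplying by $t\le|\hat\beta_1|+|\hat\beta_j|$ gives (7).

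**Step 3: The sign.** Let $r=r(\lambda,\{1\},0)$. The KKT conditions for the columns $j\ne1$, inequality (8), and Lemma 5(ii) give
$$\Theta_{11}(x^1)^\top r\ge g^\top r-Bn\lambda\ge cmn\theta-C\sqrt M\,n\lambda.$$
The right-hand side is positive if $m\ge e_\lambda$ and $C_1$ is large. The convex function
$$b\mapsto\min_{\beta_1=b}\Big\{L(\beta)+\lambda\sum_{j\ne1}|\beta_j|\Big\}$$
then has the negative subgradient $-(x^1)^\top r/n$ at zero. Hence $\hat\beta_1\ge0$. ∎

**Lemma 8** (No inflation above the noise level). *If $C_0$ is large enough and $\lambda=C_0\tau$, then $\hat\beta_1\le m+C\lambda$ with probability at least $1-4p^{-2}$.*

*Proof.* Let $w=(1,0,\dots,0)^\top$ and $\zeta=\zeta(w)$. Fix $b\in[0,B^2]$, and let $r=r(\lambda,\{1\},b)$. Let $A$ be the support of the corresponding fit outside the first coordinate, and let $W=\operatorname{diag}\{|r_i|(1-|r_i|)\}$.

**Step 1: The divergence.** We use the usual degrees-of-freedom calculation (compare [4]). Regard $r$ as a function of the offset $o$, and write $r=Y-\psi(o+f)$. By Lemma 5(iii), $f$ is locally Lipschitz in $o$.

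On the set of offsets with a given signed support, $f$ lies in the span of $X_A$, and $X_A^\top r$ is constant. A locally Lipschitz function has zero derivative almost everywhere on each of its level sets. So, almost everywhere, $df$ lies in the span of $X_A$, $X_A^\top dr=0$, and $dr=-W(do+df)$. Solving these equations gives
$$\frac{\partial r}{\partial o}=-W^{1/2}(I-P)W^{1/2},$$
where $P$ is the orthogonal projection onto the span of $W^{1/2}X_A$.

Given $\mathcal F_w$, the offset $bx^1$ equals $bg/\Theta_{11}$ plus a constant vector. Lemma 6(i) therefore yields
$$E[\zeta^\top r\mid\mathcal F_w]\le-b\,E\big[\operatorname{tr}W-|A|/4\mid\mathcal F_w\big]. \tag{9}$$

**Step 2: The model size.** We always have $|A|\le n$. On $\mathcal E$, each $j\in A$ satisfies $|(x^j)^\top(r-\varepsilon)|\ge n\lambda/2$, provided $C_0\ge6$. Squaring, summing, and applying Lemma 2(ii) gives
$$|A|/4\le\eta\|r-\varepsilon\|_2^2,\qquad\eta=C/C_0^2\le1.$$
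Define
$$J_b=\operatorname{tr}W-\eta\|r-\varepsilon\|_2^2,\qquad G_b=\zeta^\top r+bJ_b.$$
By Markov's inequality, $\Pr(\mathcal E^c\mid\mathcal F_w)\le\tau$ with probability at least $1-p^{-2}$. In that case (9) gives $E[G_b\mid\mathcal F_w]\le Cn\tau$.

**Step 3: Concentration.** The vectors $r$, $\varepsilon$, and $\zeta$ are $C$-Lipschitz in $g$, and the first two have bounded entries. Hence $\|\nabla G_b\|_2\le C(\sqrt n+\|\zeta\|_2)$. Apply Lemma 6(ii) with $\nu=\log p\le n$, first to $\|\zeta\|_2$ and then to $G_b$. This shows that $G_b\le Cn\tau$ with conditional probability at least $1-p^{-4}$.

On $\mathcal E$, $G_b$ is $Cn$-Lipschitz in $b$. A grid of mesh $\tau$ thus extends the bound to all $b\in[0,B^2]$.

**Step 4: Evaluation at the estimator.** Work also on $\mathcal D$. We may assume $\hat\beta_1\ge\tau$. Then Lemma 4 applies, and in particular $\hat\beta_1\le B^2$. Take $b=\hat\beta_1$, so that $r=\hat r$. Since $|g^\top\hat r|\le Bn\lambda$, Step 3 gives
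$$\hat\beta_1J_b\le m\,\varepsilon^\top\hat r+Cn\lambda.$$
By (5), Lemma 3, and Lemma 4,
$$\frac{J_b-\varepsilon^\top\hat r}n\ge\hat\omega-\omega_*-\eta\|\Delta\|_\Sigma^2-C\tau(1+\|\hat\beta\|_1)\ge-C\tau$$
once $C_0$ is large. The two displays imply $(\hat\beta_1-m)\,\varepsilon^\top\hat r\le Cn\lambda$. Lemma 5(ii) gives $\varepsilon^\top\hat r\ge cn$, which completes the proof. ∎

### A.2. Proofs of the theorems

*Proof of Theorem 1.* Work on $\mathcal E\cap\mathcal D$, and let $N=\|\beta^*\|_1$. The inequalities $N^2\le B^2s\le B^2N/(K\tau)$ give $N\tau\le B^2/K$. If $\|\hat\beta\|_1<\tau$, then $\|\Delta\|_\infty\ge1/(2B)$ and the claim holds. Assume from now on that $\|\hat\beta\|_1\ge\tau$.

**Step 1: The claim follows from (6) and $\lambda\ge c\tau$.** Apply (3), (5), and Lemma 3 to $\phi_2$. This gives $|\omega_*m-\hat\omega\hat\beta_1|\le B\lambda+C\tau(1+d)$, and hence
$$(\hat\omega-\omega_*)m\le\|\Delta\|_\infty+C\lambda+C\tau d.$$
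Since $m\ge1/B$, Lemma 4 turns this into
$$c(\|\Delta\|_2^2+\lambda\|\hat\beta\|_1)\le C\|\Delta\|_\infty+C\tau d.$$
We now fix $C_0$ so large that Lemmas 4 and 8 hold and that, by (6), the last term is at most half of the left-hand side. Using $\|\hat\beta\|_1\ge N-\sqrt s\|\Delta\|_2$, we find
$$\|\Delta\|_\infty\ge c\big(\|\Delta\|_2^2+\tau N-\tau\sqrt s\|\Delta\|_2\big)\ge c(\tau N-s\tau^2/4)\ge c\tau N/2.$$
By the last claim of Lemma 4, this settles all $\lambda\ge C_0\tau$.

**Step 2: The case $\lambda<C_0\tau$.** Let $u=N/(K\tau)\ge s$. If $\lambda\ge2\|X^\top\varepsilon\|_\infty/n$, convexity of $L$ gives $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. If $\|\hat\beta\|_0\le u$, then $\|\Delta\|_0\le2u$. In both cases,
$$\|\Delta\|_1\le4\sqrt u\,\|\Delta\|_2.$$

Put $\Delta'=\Delta/\max\{1,\|\Delta\|_2\}$. By convexity, the objective in (1) is no larger at $\beta^*+\Delta'$ than at $\beta^*$. The population loss is minimized at $\beta^*$, and its Hessian is at least $cI$ on the ball of radius $B+1$. Lemma 3 for $\phi_0$ therefore gives
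$$c\|\Delta'\|_2^2\le C\tau(\|\Delta'\|_1+\tau)\le C\tau\sqrt u\,\|\Delta'\|_2+C\tau^2.$$
Thus $\|\Delta'\|_2\le C\tau\sqrt u\le C/K$. For large $K$, this forces $\Delta'=\Delta$. It follows that
$$d\le1+\|\Delta\|_1\le CN/K,\qquad\|\hat\beta\|_1\ge N/2.$$

Lemma 3 for $\phi_3$ now gives $\varepsilon^\top\hat r/n\ge\omega_*-CN\tau/K\ge\omega_*/2$. Hence $\|\hat r\|_2\ge c\sqrt n$, and Lemma 5(i) gives $\lambda\ge c\tau$. Consequently $\lambda\|\hat\beta\|_1\ge c\tau N\ge C_0\tau d$ for large $K$. So (6) holds, and Step 1 applies. ∎

*Proof of Theorem 2.* Work on $\mathcal E$ and on the events of Lemmas 7 and 8. Let $\bar\lambda=C_0\tau$.

**Step 1: Part (a).** Suppose that $\lambda\in[p^{-M},1]$ and $m\ge2e_\lambda$. Then $\hat\beta_1\ge0$. Inequality (7) gives
$$m|\hat\beta_j|\le m\hat\beta_1+\tfrac m2(\hat\beta_1+|\hat\beta_j|),$$
so $|\hat\beta_j|\le3\hat\beta_1$. With $\kappa_\lambda=\hat\beta_1/m$, inequality (7) becomes
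$$\|\hat\beta_\lambda-\kappa_\lambda\beta^*\|_\infty\le4\kappa_\lambda e_\lambda. \tag{10}$$
This proves (a) once $M$ is fixed.

**Step 2: Inflation at $\lambda=p^{-M}$.** Suppose that $m\ge2e_{\bar\lambda}$, so that (10) holds on $[p^{-M},\bar\lambda]$. At $\lambda=p^{-M}$, Lemma 5 gives $\|\hat r\|_\infty\le Cp^{1-M}$ and $\|\hat r\|_1\ge cn\lambda/\tau$. By (3) and the definition of $\hat r$,
$$n\lambda\|\hat\beta\|_1=\sum_i|\hat r_i|\log\frac{1-|\hat r_i|}{|\hat r_i|}\ge\frac{M\log p}2\,\|\hat r\|_1.$$
Hence $\|\hat\beta\|_1\ge cM\log p/\tau=cMn\tau$.

On the other hand, $\hat\beta$ has at most $n$ non-zero entries, so (10) gives
$$\|\hat\beta\|_1\le\kappa_\lambda(B\sqrt n+4ne_\lambda)\le C\kappa_\lambda\sqrt M\,n\tau.$$
Therefore $\kappa_\lambda\ge c\sqrt M$, with $c$ independent of $M$. We fix $M$ so that this is at least one.

**Step 3: Part (b).** If $m<2e_{\bar\lambda}$, any $\lambda$ with $\hat\beta_\lambda=0$ has error $m\le C\tau$. Otherwise Step 2 applies, and there are two cases.

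If $\kappa_{\bar\lambda}\le1$, continuity of the path gives a $\lambda\in[p^{-M},\bar\lambda]$ with $\kappa_\lambda=1$. By (10), its error is at most $4e_{\bar\lambda}\le C\tau$.

If $\kappa_{\bar\lambda}>1$, Lemma 8 gives $(\kappa_{\bar\lambda}-1)m\le C\tau$, and in particular $\kappa_{\bar\lambda}\le C$. By (10), the error at $\bar\lambda$ is at most $(\kappa_{\bar\lambda}-1)m+4\kappa_{\bar\lambda}e_{\bar\lambda}\le C\tau$. ∎

*Proof of Theorem 3(a).* Moment estimators based on (4) are also used in [11]. Here the cubic moment supplies the information that is missing when $p\gg n$.

**Step 1: The direction.** Let $v^*=\omega_*\beta^*$ and
$$z=\frac1{|I_1|}\sum_{i\in I_1}(y_i-\tfrac12)x_i-\Sigma v^*.$$
By (4), $z$ is centered. Since $|y_i-\frac12|=\frac12$, symmetrization shows that the coordinates of the centered summands are sub-Gaussian with variance proxy one. Hence $\|z\|_\infty\le4\tau$ with probability at least $1-1/p$.

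The KKT conditions read $\Sigma(\hat v-v^*)=z-4\tau\sigma$, with $\sigma\in\partial\|\hat v\|_1$. For every $j$, we have $|z_j-4\tau\sigma_j|\le8\tau$ and $\hat v_j(z_j-4\tau\sigma_j)\le0$. It follows that
$$\|\hat v-v^*\|_\infty\le8B\tau,\qquad\|\hat v\|_\Sigma^2\le\hat v^\top\Sigma v^*,\qquad\|\hat v-v^*\|_\Sigma^2\le8\tau\|(\hat v-v^*)_S\|_1.$$
If $\hat v=0$, the first inequality gives $\|\check\beta-\beta^*\|_\infty\le C\tau$, and we go to Step 3. Otherwise put $\alpha^*=\hat v^\top\Sigma\beta^*/\|\hat v\|_\Sigma$. The other two inequalities give
$$\|\hat v\|_\infty\le C\alpha^*,\qquad h:=q^*-(\alpha^*)^2=\min_{t\in\mathbb R}\|\beta^*-t\hat v\|_\Sigma^2\le C\min\{s\tau^2,1\}.$$

**Step 2: The scale.** Condition on $I_1$. Gaussian integration by parts gives $ET_1=\omega_*\alpha^*$ and $ET_3=2\omega'(q^*)(\alpha^*)^3$. The variances are at most $1/(2n)$ and $3/n$. Let $t_\delta=2/\sqrt{n\delta}$. By Chebyshev's inequality, $(q^*,\alpha^*)$ passes (2) with probability at least $1-\delta$. In that case $\hat q\le q^*$, and some $\hat\alpha$ with $\hat\alpha^2\le\hat q$ satisfies
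$$|\omega(\hat q)\hat\alpha-\omega_*\alpha^*|\le2t_\delta,\qquad|\omega'(\hat q)\hat\alpha^3-\omega'(q^*)(\alpha^*)^3|\le t_\delta.$$

The first inequality implies
$$\hat q\,\omega(\hat q)^2\ge\omega_*^2(\alpha^*)^2-Ct_\delta=q^*\omega_*^2-\omega_*^2h-Ct_\delta.$$
Since $\omega'(q)\alpha^3=(\omega'/\omega^3)(q)\cdot(\omega(q)\alpha)^3$, the two inequalities together imply
$$\big|(\omega'/\omega^3)(\hat q)-(\omega'/\omega^3)(q^*)\big|\,(\omega_*\alpha^*)^3\le Ct_\delta.$$
By Lemma 1, these two displays give
$$q^*-\hat q\le C(h+t_\delta),\qquad(\alpha^*)^3(q^*-\hat q)\le Ct_\delta.$$
Raise them to the powers $2/3$ and $1/3$ and multiply. We obtain
$$\|\check\beta-\beta^*\|_\infty\le C\tau+C\alpha^*(q^*-\hat q)\le C\tau+Ct_\delta^{1/3}(h+t_\delta)^{2/3}\le C\varphi_s/\sqrt\delta.$$

**Step 3: The tuning parameter.** The triangle inequality gives
$$\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le2\|\check\beta-\beta^*\|_\infty+\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_\infty+\tau.$$
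Theorem 2(b) completes the proof. ∎

*Proof of Theorem 3(b).* We combine the sparse mixture method of detection theory [15] with the attenuation caused by omitted covariates [13]. If $s\ge2$, set
$$k=\min\{s-1,\lfloor\tau^{-2}\rfloor\},\qquad h=c_1k\tau^2,\qquad b=c_2\min\{1,(h\sqrt n)^{-1/3}\},$$
with small constants $c_1,c_2\in(0,1)$. If $s=1$, set $k=1$, $h=c_1\tau^2$, and $b=0$.

For a $k$-subset $A$ of $\{2,\dots,p\}$, let $\beta^A$ have first coordinate $b$, the value $\sqrt{h/k}$ on $A$, and zeros elsewhere. Let $\beta^0=(\gamma b,0,\dots,0)^\top$ with $\gamma=4\omega(h)$. All these vectors belong to the parameter class. Denote by $P_A$ and $P_0$ the corresponding laws of one observation $(x,y)$.

Write $\xi$ for the first coordinate of $x$. Let $\bar P$ be the law with the same design and with success probability $\psi_h(b\xi)$, where $\psi_h(t)=E\psi(t+\sqrt hZ)$.

**Step 1: The mixture of the $P_A^n$ is close to $\bar P^n$.** We have $E[\psi(x^\top\beta^A)\mid\xi]=\psi_h(b\xi)$ for every $A$. A direct calculation gives
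$$\int\frac{dP_A\,dP_{A'}}{d\bar P}=1+E\,\frac{\operatorname{Cov}\big(\psi(x^\top\beta^A),\psi(x^\top\beta^{A'})\mid\xi\big)}{\psi_h(b\xi)(1-\psi_h(b\xi))}.$$
By the Gaussian covariance identity and $0<\psi'\le1/4$, the numerator lies between $0$ and $h|A\cap A'|/(16k)$. By Jensen's inequality, the denominator is at least $ce^{-|\xi|}$.

Let $A,A'$ be independent and uniform. The hypergeometric moment generating function is at most the binomial one, so
$$1+\chi^2\big(E_AP_A^n,\bar P^n\big)\le E\,p^{Cc_1|A\cap A'|}\le\exp\Big(\frac{k^2p^{Cc_1}}{p-1}\Big).$$
Since $k\le\min\{s,n\}$, we have $k^2\le p^{1-1/(2B+1)}$. For small $c_1$ and large $p$, the total variation distance is therefore at most $1/6$.

**Step 2: $\bar P^n$ is close to $P_0^n$.** The function $F(t)=\psi_h(t)-\psi(\gamma t)$ is odd, and $F'(0)=\omega(h)-\gamma/4=0$. By Lemma 1, $ch\le1-\gamma\le Ch$. The functions $\psi'''(t)$, $t\psi^{(4)}(t)$, and $\psi^{(5)}(t)$ are bounded, so
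$$|F'''(t)|\le|E\psi'''(t+\sqrt hZ)-\psi'''(t)|+|\psi'''(t)-\gamma^3\psi'''(\gamma t)|\le Ch.$$
Thus $|F(t)|\le Ch|t|^3$, and
$$\chi^2(\bar P,P_0)=E\,\frac{F(b\xi)^2}{\psi'(\gamma b\xi)}\le Ch^2b^6\le\frac{Cc_2^6}n.$$
For small $c_2$, the total variation distance between $\bar P^n$ and $P_0^n$ is at most $1/6$.

**Step 3: Separation.** For every $A$,
$$\|\beta^A-\beta^0\|_\infty\ge\max\{\sqrt{c_1}\,\tau,\ (1-\gamma)b\}\ge c\,\varphi_s.$$
Indeed, if $s\ge2$ and $h\ge n^{-1/2}$, then $(1-\gamma)b\ge cn^{-1/6}h^{2/3}$ and $h\asymp\min\{s\tau^2,1\}$. In all other cases $\varphi_s\le C\tau$.

An estimator whose error is less than half of this separation distinguishes $\beta^0$ from all $\beta^A$. By Steps 1 and 2, $P_0^n$ and $E_AP_A^n$ are within $1/3$ in total variation. The two error probabilities of any test between them sum to at least $2/3$, so one of them is at least $1/3$. ∎
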